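# A sharp threshold for the global convergence of the projected latent variable gradient flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Variable Gradient Flow (LVGF) method of Boulakia, Liu and Lombardi identifies the parameters of a differential model by alternating a damped Newton step for a latent variable with a projection on a set $S$ of admissible parameters. Its convergence was established without the projection, and the projected case was left open. We study this case when the latent map is $C^1$ with full rank, $S$ is closed and Clarke regular, and the latent image of $S$ is star-shaped about the target. Let $\kappa$ be the product of a bound on the Jacobian of the latent map and a Lipschitz stability constant of the inverse problem on $S$. We prove that, if $\kappa<2+\sqrt5$, the method converges linearly from every point of $S$ for small enough steps. A second criterion, expressed by an angle, contains the unprojected case. Both criteria are sharp: at the critical values we give smooth examples in which the residual increases for every step size. Finally, under the original smoothness and rank hypotheses and for a convex latent image, a variant with a moving target converges linearly for every finite $\kappa$, with no regularity assumption on the closed set $S$.

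## 1 Introduction

Calibrating a system of ordinary differential equations means recovering a vector $\theta^*\in\mathbb R^m$ of parameters and initial data from a measurement $u^*=\varphi(\theta^*)\in\mathbb R^n$. Often $u^*$ belongs to a population $\mathcal U$ of measurements that is known in advance. Boulakia, Liu and Lombardi [3] exploit this by representing $\mathcal U$ with an encoder $\Psi:\mathbb R^n\to\mathbb R^p$ and a decoder $\Psi^\dagger$. Setting $g=\Psi\circ\varphi$ and $\alpha^*=\Psi(u^*)$, they solve $g(\theta)=\alpha^*$ by the LVGF iteration
$$\theta_{k+1}=\theta_k+s\,\nabla g(\theta_k)^\dagger\big(\alpha^*-g(\theta_k)\big),\tag{1.1}$$
where $M^\dagger=M^T(MM^T)^{-1}$ for a matrix $M$ of rank $p$. Their main result [3, Proposition 2.3] assumes that, on the whole of $\mathbb R^m$,
$$\|\nabla g(\theta)-\nabla g(\theta')\|\le\tilde C|\theta-\theta'|^\beta,\qquad \operatorname{rank}\nabla g=p,\qquad\|\nabla g^\dagger\|\le\overline C.\tag{1.2}$$
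It states that, for small $s$, the iterates converge linearly to a solution $\tilde\theta$ of $g(\tilde\theta)=\alpha^*$.

When $p<m$, this does not identify $\theta^*$. To obtain $\tilde\theta=\theta^*$, Corollary 2.4 of [3] assumes that the limit lies in $S=\varphi^{-1}(\mathcal U)$. This usually fails even when $g=M$ and $S$ are linear, since then $\tilde\theta=\theta_0+M^\dagger(\alpha^*-M\theta_0)$. The method used in practice is therefore
$$\theta_{k+1}=\mathcal P\Big(\theta_k+s\,\nabla g(\theta_k)^\dagger\big(\alpha^*-g(\theta_k)\big)\Big),\tag{1.3}$$
where $\mathcal P$ is a projection on $S$. The convergence of (1.3) is left open in [3, Remark 2.5 and Section 6].

The closest earlier work falls into three groups.

1. *Global results without projection.* Newton's method with a pseudoinverse goes back to Ben-Israel [2]. Polyak and Tremba [13] give step rules with global convergence and a quadratic final phase. Yudin and Gasnikov [18] prove complexity lower bounds for methods of Gauss–Newton type.
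2. *Local results with projection.* For $s=1$, (1.3) is Algorithm 1.1 of Drusvyatskiy and Lewis [6]. They prove local linear convergence under transversality and prox-regularity, building on the theory of alternating projections [5, 10]. The projected Gauss–Newton direction is also studied, under intrinsic transversality, in [17].
3. *Global results for other algorithms.* Xiao, Wang, Tang and Toh [16] adapt the Newton direction to $S$ and switch to projected gradient steps when the residual does not decrease enough. Nabou, Toma and Necoara [12] solve a constrained subproblem at each step, for convex $S$.

These works do not decide whether (1.3) itself converges from a distant starting point. We show that this depends on a condition number $\kappa$. Suppose that $g$ is $C^1$ with full rank, that $S$ is closed and Clarke regular, and that $g(S)$ is star-shaped about $\alpha^*$. Then (1.3) converges from every point of $S$, for small steps, if $\kappa<2+\sqrt5$ (Theorem 2.2). It can diverge for every step size if $\kappa=2+\sqrt5$ (Theorem 3.1), so the result of [3] does not extend to (1.3) without a restriction. The convergence theorem allows variable steps and slightly inexact projections, and it allows the projection to be skipped close to $S$. It also has a second sharp criterion, which includes the case $S=\mathbb R^m$.

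The paper is organized as follows. Section 2 states the problem and proves the convergence theorem. Section 3 gives the divergent examples. Section 4 shows that, under (1.2) and for convex $g(S)$, a moving target gives convergence for every finite $\kappa$. Section 5 discusses the scope of the results, and Appendix A treats the projection computed by gradient descent.

## 2 Parameter estimation with a projection step

### 2.1 Problem statement

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $B(x,R)$ for closed balls. For $\theta\in S$, the tangent cone $T(\theta)$ is the set of limits of $(\theta_j-\theta)/\tau_j$ with $\theta_j\in S$ and $\tau_j\downarrow0$. We set
$$\Omega=g(S),\qquad Z=\{\theta\in S:\ g(\theta)=\alpha^*\},$$
and use the following hypotheses.

* **(H1)** $S$ is closed. On an open set $O\supset S$, the map $g$ is $C^1$ and $\nabla g$ has rank $p$.
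* **(H2)** There is $\Lambda>0$ such that, for all $\theta\in S$ and $a\in\Omega$, some $\theta'\in S$ satisfies $g(\theta')=a$ and $|\theta'-\theta|\le\Lambda|a-g(\theta)|$.
* **(H3)** $\Omega$ contains $\alpha^*$ and is star-shaped about it.
* **(H4)** $S$ is Clarke regular: for all $\theta\in S$ and $v\in T(\theta)$, we have $\operatorname{dist}(\theta'+\tau v,S)=o(\tau)$ as $\theta'\to\theta$ in $S$ and $\tau\downarrow0$.

If $g$ is injective on $S$, (H2) says that its inverse is $\Lambda$-Lipschitz. Hypothesis (H4) holds for convex sets and for $C^1$ submanifolds with or without boundary. It implies that each $T(\theta)$ is a closed convex cone [14, Chapter 6].

**Lemma 2.1.** *Assume (H1)–(H3). Let $\theta\in S$ and $M=\nabla g(\theta)$. Then $\alpha^*-g(\theta)\in MT(\theta)$, and every $c\in MT(\theta)$ can be written $c=Mv$ with $v\in T(\theta)$ and $|v|\le\Lambda|c|$.*

*Proof.* Whether $c=\alpha^*-g(\theta)$ or $c\in MT(\theta)$, we have $c=\lim(a_j-g(\theta))/\tau_j$ for some $a_j\in\Omega$ and $\tau_j\downarrow0$. Let $\theta'_j$ be given by (H2) for $a_j$, and take for $v$ a cluster point of $(\theta_j'-\theta)/\tau_j$. ∎

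Let $\chi(\theta)=\|M\|\,\|M^\dagger\|$. Let $\omega(\theta)\in[0,\pi/2)$ be the smallest angle such that every $c\in MT(\theta)$ can be written $c=Mv$ with
$$v\in T(\theta),\qquad |v|\cos\omega(\theta)\le|M^\dagger c|.$$
This angle exists by Lemma 2.1, because $|c|\le\|M\|\,|M^\dagger c|$. If $T(\theta)$ is a subspace and $MT(\theta)=\mathbb R^p$, it is the largest angle between a vector in the row space of $M$ and $T(\theta)$. Our criteria involve the two numbers
$$\kappa=\max\Big\{1,\ \Lambda\sup_S\|\nabla g\|\Big\},\qquad q=\sup_S\ \chi\tan^2\frac\omega2 .$$

### 2.2 Description of the projected LVGF method

Algorithm 1 of [3] selects its steps by a line search, computes the projection approximately, and omits it near $S$. To allow for these features, we set
$$Y(\theta)=\nabla g(\theta)^\dagger(\alpha^*-g(\theta)),\qquad \mathcal P_\eta(x)=\{z\in S:\ |z-x|\le(1+\eta)\operatorname{dist}(x,S)\}.$$
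Given tolerances $\eta,\delta\ge0$, we consider any sequence such that
$$x_k=\theta_k+s_kY(\theta_k),\qquad\begin{cases}\text{either }\theta_{k+1}\in\mathcal P_\eta(x_k),\\ \text{or }\theta_{k+1}=x_k\text{ and }\operatorname{dist}(x_k,S)\le\delta.\end{cases}\tag{2.1}$$
We write $t_k=s_0+\dots+s_{k-1}$. In this section the steps satisfy $0<s_k\le1$ and $t_k\to\infty$. Iteration (1.3) with a nearest-point projection is the case $s_k=s$, $\eta=\delta=0$.

### 2.3 Convergence of the projected LVGF method

**Theorem 2.2.** *Assume (H1)–(H4) and one of the conditions*
$$\text{(i)}\quad\kappa<2+\sqrt5,\qquad\qquad\text{(ii)}\quad q<1.$$
*For every $\theta_0\in S$ there exist $\varepsilon_0,c,C>0$ with the following property. If $\eta$, $\delta$ and all the $s_k$ are at most $\varepsilon_0$, then every sequence (2.1) stays in $O$ and converges to a point $\tilde\theta\in O$ with*
$$g(\tilde\theta)=\alpha^*,\qquad\operatorname{dist}(\tilde\theta,Z)\le C\delta.\tag{2.2}$$
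*If $\delta=0$, then $\tilde\theta\in Z$ and*
$$|\theta_k-\tilde\theta|\le Ce^{-ct_k}\qquad\text{for all }k.\tag{2.3}$$

The proof has three parts: an algebraic inequality showing that the projected direction decreases the residual, a compactness argument bringing the iterates close to $Z$, and a local analysis.

#### 2.3.1 Decrease of the latent residual

The first lemma is the source of both thresholds. In its application, $r$ is the residual, $y$ is the LVGF direction, and $z$ and $n$ are the tangential and normal parts of $y$.

**Lemma 2.3.** *Let $M\in\mathbb R^{p\times m}$ have rank $p$, and let $r\in\mathbb R^p$. Suppose that $y=M^\dagger r=z+n$ with $z\cdot n=0$. Set $u=Mz$ and $\mathcal C=\{tu+t'r:\ t\in\mathbb R,\ t'\ge0\}$. Suppose that each $c\in\mathcal C$ has a lift $v$, with $Mv=c$ and $n\cdot v\le0$, and that one of the following bounds holds for all these lifts:*

*(i) $|v|\le\Lambda|c|$, where $\Lambda\|M\|\le\kappa<2+\sqrt5$;*

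*(ii) $|v|\cos\omega\le|M^\dagger c|$, where $0\le\omega<\pi/2$ and $\|M\|\,\|M^\dagger\|\tan^2(\omega/2)\le q<1$.*

*Then $r\cdot u\ge c_0|r|^2$, where $c_0\in(0,1]$ depends only on $\kappa$ in case (i), and only on $q$ in case (ii).*

*Proof.* We may assume that $\Delta:=r\cdot(r-u)>0$. In particular, $r$ and $n$ are nonzero.

Let $V=\operatorname{span}(r,u)$. Define a symmetric positive definite operator $H$ on $V$ by $c\cdot Hc'=M^\dagger c\cdot M^\dagger c'$. Its eigenvalues lie in $[\|M\|^{-2},\|M^\dagger\|^2]$. Since $M^\dagger M$ is the orthogonal projector on the range of $M^\dagger$,
$$M^\dagger c\cdot v=c\cdot H(Mv)\qquad\text{whenever }c\in V\text{ and }Mv\in V.\tag{2.4}$$
Set $G=\Lambda^2I$ in case (i) and $G=H/\cos^2\omega$ in case (ii). The lifts satisfy $c\cdot Hc\le|v|^2\le c\cdot Gc$. Since $\mathcal C\cup(-\mathcal C)=V$, it follows that $H\le G$.

For a number $\lambda>0$, put
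$$\xi=(H+\lambda)r,\qquad c_*=G^{-1}\xi,\qquad F=\frac1{4\lambda}(H+\lambda)^2(H^{-1}-G^{-1}).$$

*Step 1: we choose $\lambda$ so that $F\le(1-c_1)I$, with $c_1>0$ depending only on $\kappa$ or $q$.*

In case (i), let $\Phi=(1+\sqrt5)/2$, so that $\Phi^3=2+\sqrt5$. Write $\lambda=l\Lambda^2$. The eigenvalues of $F$ are of the form
$$f_l(h)=\frac{(h+l)^2(1-h)}{4lh},\qquad h\in[\kappa^{-2},1]\subset(\Phi^{-6},1].$$
For $l_0=\Phi^{-5}$, expanding and using $\Phi^2=\Phi+1$ gives
$$4l_0h-(h+l_0)^2(1-h)=(h-\Phi^{-2})^2(h-\Phi^{-6}).\tag{2.5}$$
Hence $f_{l_0}\le1$ on $[\kappa^{-2},1]$, with equality only at $h=\Phi^{-2}$.

The function $l\mapsto(h+l)^2/l$ is strictly decreasing for $l<h$, and $f_l(1)=0$. Thus $f_l<1$ on $[\Phi^{-3},1]$ for every $l\in(l_0,\Phi^{-3})$. On the compact, possibly empty, interval $[\kappa^{-2},\Phi^{-3}]$, the strict inequality $f_{l_0}<1$ persists for $l$ near $l_0$. A value of $l$ slightly larger than $l_0$ therefore works.

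In case (ii), let $\chi=\|M\|\,\|M^\dagger\|$ and $\lambda=\|M^\dagger\|/\|M\|$. The eigenvalues of $H/\lambda$ lie in $[1/\chi,\chi]$. From $\tan^2(\omega/2)\le q/\chi$ we get $\sin^2\omega\le4q\chi/(\chi+q)^2$. The eigenvalues of $F$ are therefore at most
$$\sin^2\omega\,\frac{(\chi+1)^2}{4\chi}\le q\,\frac{(\chi+1)^2}{(\chi+q)^2}\le\frac{4q}{(1+q)^2}<1.$$

*Step 2: the case $c_*\in\mathcal C$.* Let $w=M^\dagger H^{-1}\xi=y+\lambda M^\dagger H^{-1}r$. By (2.4),
$$|w|^2=\xi\cdot H^{-1}\xi,\qquad n\cdot w=|n|^2+\lambda\Delta\ge2|n|\sqrt{\lambda\Delta}.$$
Let $w^\perp$ be the component of $w$ orthogonal to $n$, and let $v$ be the lift of $c_*$. Since $n\cdot w>0$ and $n\cdot v\le0$,
$$\xi\cdot G^{-1}\xi=w\cdot v\le w^\perp\cdot v\le|w^\perp|\,(\xi\cdot G^{-1}\xi)^{1/2}.$$
Consequently
$$4\lambda\Delta\le\frac{(n\cdot w)^2}{|n|^2}=|w|^2-|w^\perp|^2\le\xi\cdot(H^{-1}-G^{-1})\xi=4\lambda\,r\cdot Fr.$$
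Step 1 gives $r\cdot u=|r|^2-\Delta\ge c_1|r|^2$.

*Step 3: the case $c_*\notin\mathcal C$.* Now $c_*=tu-t'r$ with $t'>0$, that is,
$$tu=\big(G^{-1}(H+\lambda)+t'\big)r.$$
The operator on the right is positive definite and commutes with $H$, so $tu\cdot Hr>0$. By (2.4), $u\cdot Hr=y\cdot z=|z|^2$. Hence $t>0$, and $u=Ar$ for a positive definite $A$ that commutes with $H$. Moreover, the lift $v$ of $r$ satisfies
$$|y|^2=y\cdot v\le z\cdot v\le|z|\,|v|.\tag{2.6}$$

In case (i), (2.6) gives $|z|\ge|r|/(\Lambda\|M\|^2)$. Since $H\le\Lambda^2I$,
$$r\cdot u=r\cdot Ar\ge\Lambda^{-2}\,r\cdot AHr=\Lambda^{-2}|z|^2\ge\kappa^{-4}|r|^2.$$

In case (ii), $A=aI+a'H^{-1}$ with $a,a'>0$. The Cauchy–Schwarz inequality $(r\cdot H^{-1}r)(r\cdot Hr)\ge|r|^4$ then yields
$$(r\cdot u)\,|y|^2=(r\cdot Ar)(r\cdot Hr)\ge|r|^2\,(r\cdot AHr)=|r|^2|z|^2.$$
By (2.6), $|z|\ge|y|\cos\omega$. Thus $r\cdot u\ge|r|^2\cos^2\omega$, and $\cos\omega\ge(1-q)/(1+q)$. ∎

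**Remark 2.4.** Suppose that $S$ is a $p$-dimensional manifold without boundary. Then $u=G_S^{-1}(MM^T)^{-1}r$, where $G_S$ is the metric of $S$ in latent coordinates. The lemma thus concerns the symmetric part of a product of two positive definite matrices, each with condition number at most $\kappa^2$. Strang's criterion for such products [15] gives positivity for $\kappa<1+\sqrt2$. The larger constant $2+\sqrt5$ comes from the additional relation $(MM^T)^{-1}\le G_S$. The free parameter $\lambda$ is borrowed from the usual proof of the Kantorovich inequality.

#### 2.3.2 Approach to the solution set

We now compare (2.1) with a projected differential equation. The method is that of Moreau's catching-up algorithm [11]. See [4] for the limiting equation on regular sets and [8] for approximate projections.

**Lemma 2.5.** *Under the hypotheses of Theorem 2.2, let $\theta_0\in S$, $r_0=\alpha^*-g(\theta_0)$ and $R=\Lambda|r_0|/c_0$. Fix $T,\sigma>0$. If $\eta$, $\delta$ and $\sup_k s_k$ are small enough, every sequence (2.1) stays in $O\cap B(\theta_0,R+1)$ up to and including the first index $k$ with $t_k\ge T$. At this index,*
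$$\operatorname{dist}(\theta_k,Z)\le\Lambda|r_0|e^{-c_0T}+\sigma.$$

*Proof.* Choose $\delta_0>0$ so that the compact set $X=\{\theta\in B(\theta_0,R+1):\operatorname{dist}(\theta,S)\le\delta_0\}$ lies in $O$, and let $N=\max_X|Y|$.

Suppose that the conclusion fails for a family of sequences, indexed by $j$, whose steps and tolerances are at most $\varepsilon_j\le\min(1,\delta_0)$, with $\varepsilon_j\to0$. Stop the $j$-th sequence at the first index $k_j$ for which $t_k\ge T$ or $\theta_k\notin B(\theta_0,R+1)$. Let $\Theta_j(t)=\theta_k$ on $[t_k,t_{k+1})$ for $k<k_j$, and let $\Theta_j(t)=\theta_{k_j}$ afterwards.

*Step 1: compactness.* Set $d_k=x_k-\theta_{k+1}$ and $D_k=\operatorname{dist}(\theta_k,S)\le\varepsilon_j$. For $k<k_j$ we have $\operatorname{dist}(x_k,S)\le D_k+Ns_k$. In both alternatives of (2.1), it follows that $|d_k|\le2(D_k+Ns_k-D_{k+1})$. Therefore
$$\sum_{k\le i<l}|d_i|\le2\varepsilon_j+2N(t_l-t_k)\qquad(k\le l\le k_j).\tag{2.7}$$
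Hence $|\Theta_j(t)-\Theta_j(t')|\le3N|t-t'|+(3N+2)\varepsilon_j$. By the Arzelà–Ascoli argument, a subsequence converges uniformly on $[0,T+1]$ to a Lipschitz curve $\vartheta$ in $S$, with $\vartheta(0)=\theta_0$. We may also assume that $t_{k_j}\to T'\in[0,T]$.

*Step 2: the limiting equation.* Let $t\in(0,T')$ be a point where $\vartheta$ is differentiable. Set $z=\dot\vartheta(t)$ and $n=Y(\vartheta(t))-z$. We claim that
$$n\cdot v\le0\qquad\text{for all }v\in T(\vartheta(t)).\tag{2.8}$$
Take a unit tangent vector $v$ and $a\in(0,1)$. By (H4), $\operatorname{dist}(\theta'+\tau v,S)\le a\tau$ for $\theta'\in S$ near $\vartheta(t)$ and small $\tau>0$.

Let $h>0$ be small and $j$ large, and consider an index $i$ with $t\le t_i<t+h$ and $d_i\ne0$. Then $\theta_{i+1}\in\mathcal P_\eta(x_i)$, and $|d_i|=O(\varepsilon_j)$ by (2.7). We can thus take $\theta'=\theta_{i+1}$ and $\tau=a|d_i|$, which gives
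$$\frac{|d_i|}{1+\varepsilon_j}\le\operatorname{dist}(x_i,S)\le\big|d_i-a|d_i|v\big|+a^2|d_i|\le|d_i|-a\,d_i\cdot v+\tfrac32a^2|d_i|.$$
Once $\varepsilon_j\le a^2/2$, this implies $d_i\cdot v\le2a|d_i|$. We sum over these indices, use (2.7) and $d_i=s_iY(\theta_i)-(\theta_{i+1}-\theta_i)$, and let $j\to\infty$:
$$\Big(\int_t^{t+h}Y(\vartheta)-\vartheta(t+h)+\vartheta(t)\Big)\cdot v\le4aNh.$$
Dividing by $h$, then letting $h\to0$ and $a\to0$, proves (2.8).

*Step 3: decay.* Both $z$ and $-z$ belong to $T(\vartheta(t))$, so $n\cdot z=0$. Let $M=\nabla g(\vartheta(t))$ and $r(t)=\alpha^*-g(\vartheta(t))$. The convex cone $MT(\vartheta(t))$ contains $\pm Mz$ and $r$, hence the set $\mathcal C$ of Lemma 2.3. The required lifts are provided by (2.8), together with Lemma 2.1 in case (i) or the definition of $\omega$ in case (ii). Thus
$$\frac d{dt}|r|^2=-2\,r\cdot Mz\le-2c_0|r|^2\qquad\text{a.e. in }(0,T').$$
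It follows that $|r(t)|\le|r_0|e^{-c_0t}$. By Lemma 2.1 we also have $|z|\le|M^\dagger r|\le\Lambda|r|$, so $|\vartheta(T')-\theta_0|\le R$.

Since $\theta_{k_j}\to\vartheta(T')$, the sequences have not left $B(\theta_0,R+1)$ for large $j$, and hence $T'=T$. By (H2), $\operatorname{dist}(\vartheta(T),Z)\le\Lambda|r_0|e^{-c_0T}$. The conclusion therefore holds for large $j$, a contradiction. ∎

#### 2.3.3 Local convergence

Near $Z$, neither (H4) nor a bound on $\kappa$ or $q$ is needed. The mechanism is the one known for alternating projections [5, 6, 10]. We prove the version needed for damped steps and skipped projections.

**Lemma 2.6.** *Assume (H1) and (H2). Let $M$ have rank $p$, let $K\ge\max(1,\Lambda\|M\|)$, and set $\mu=K^{-2}$ and $\varepsilon=\mu/24$. Let $\theta\in S$, suppose that the segment $[g(\theta),a]$ lies in $\Omega$, and set $y=M^\dagger(a-g(\theta))$. Suppose that $B(\theta,2|y|)\subset O$ and that $\|M^\dagger(\nabla g-M)\|\le\varepsilon$ on this ball. If $0<\tau\le1$, $|x-\theta-\tau y|\le\varepsilon\tau|y|$ and $z\in\mathcal P_\varepsilon(x)$, then*
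$$|z-\theta|\le2\tau|y|,\qquad|M^\dagger(a-g(z))|\le\Big(1-\frac{\mu\tau}4\Big)|y|.$$

*Proof.* Let $Q=M^\dagger M$, so that $Qy=y$. For $\theta'$ in the ball,
$$|M^\dagger(g(\theta')-g(\theta))-Q(\theta'-\theta)|\le\varepsilon|\theta'-\theta|.\tag{2.9}$$
By (H2), there is $\theta'\in S$ with $g(\theta')=g(\theta)+\mu\tau(a-g(\theta))$ and $|\theta'-\theta|\le\sqrt\mu\,\tau|y|$. By (2.9), $y\cdot(\theta'-\theta)\ge(\mu-\varepsilon)\tau|y|^2$. Hence
$$|\theta+\tau y-\theta'|^2\le(1-\mu+2\varepsilon)\tau^2|y|^2.$$
This gives $\operatorname{dist}(x,S)\le(1-\mu/2+2\varepsilon)\tau|y|$, and then
$$|z-\theta-\tau y|\le(1-\mu/2+4\varepsilon)\tau|y|\le\tau|y|.$$
The first claim follows. Applying (2.9) to $z$, we obtain
$$|M^\dagger(a-g(z))|\le(1-\tau)|y|+|z-\theta-\tau y|+2\varepsilon\tau|y|\le(1-\mu\tau/4)|y|.\qquad∎$$

**Lemma 2.7.** *Assume (H1)–(H3) and let $\bar\theta\in Z$. There exist $\rho,\varepsilon,c,C>0$ such that every sequence (2.1) with $|\theta_0-\bar\theta|<\rho$ and $\eta\le\varepsilon$ stays in $O$ and converges to a point of $O$ satisfying (2.2). If also $\theta_0\in S$ and $\delta=0$, then (2.3) holds.*

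*Proof.* Take $M=\nabla g(\bar\theta)$ and $K=\max(1,\Lambda\|M\|)$, with $\mu,\varepsilon$ as in Lemma 2.6. Set $\varepsilon'=\varepsilon/14$ and $y(\theta)=M^\dagger(\alpha^*-g(\theta))$. Choose a ball $B(\bar\theta,2R_1)\subset O$ on which
$$\|M^\dagger(\nabla g-M)\|\le\varepsilon',\qquad|Y-y|\le\varepsilon'|y|.$$
On this ball, $|y(\theta)|\le2|\theta-\bar\theta|$.

*Between two projections.* Consider a block of indices $k,\dots,l$ such that $\theta_{j+1}=x_j$ for $k\le j<l$. Write $y_j=y(\theta_j)$ for $k\le j\le l$, and set
$$y_{l+1}=y(x_l),\qquad\tau=1-\prod_{j=k}^l(1-s_j).$$
As long as these points lie in $B(\bar\theta,R_1)$, we have
$$x_j-\theta_j=s_jy_j+e_j,\qquad y_{j+1}=(1-s_j)y_j+e_j',$$
with $|e_j|\le\varepsilon's_j|y_j|$ and $|e'_j|\le3\varepsilon's_j|y_j|$. Therefore
$$|y_{j+1}|\le(1-s_j/2)|y_j|,\qquad\Sigma:=\sum_{j=k}^ls_j|y_j|\le2\Big(1-\prod_{j=k}^l(1-s_j/2)\Big)|y_k|\le2\tau|y_k|.\tag{2.10}$$
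Moreover $|y_{l+1}-(1-\tau)y_k|\le3\varepsilon'\Sigma$ and $x_l-\theta_k=y_k-y_{l+1}+\sum_j(e_j+e_j')$. It follows that
$$|x_l-\theta_k-\tau y_k|\le7\varepsilon'\Sigma\le\varepsilon\tau|y_k|.\tag{2.11}$$
In particular $|x_l-\theta_k|\le2|y_k|$, and each single step has length at most $2|y_k|$. By induction on $l$, all these estimates hold whenever $B(\theta_k,4|y_k|)\subset B(\bar\theta,R_1)$.

*From one projection to the next.* Suppose in addition that $\theta_k\in S$ and $\theta_{l+1}\in\mathcal P_\eta(x_l)$. By (2.11) and Lemma 2.6 with $a=\alpha^*$,
$$|\theta_{l+1}-\theta_k|\le2\tau|y(\theta_k)|,\qquad|y(\theta_{l+1})|\le(1-\mu\tau/4)|y(\theta_k)|.\tag{2.12}$$
Hence $W(\theta)=|\theta-\bar\theta|+8|y(\theta)|/\mu$ does not increase from one projected iterate to the next. The inequality $W(\theta_k)\le R_1$ implies the inclusion of balls required above.

For small $\rho$, the initial block stays within $5\rho$ of $\bar\theta$. The first projected iterate, if there is one, is then within $15\rho$ of $\bar\theta$. We fix $\rho$ so that $W\le R_1$ on $B(\bar\theta,15\rho)$. Then all the iterates stay in $B(\bar\theta,R_1)$.

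*Convergence.* If there are finitely many projections, (2.10) shows that the tail of the sequence has finite length and that $y(\theta_k)\to0$.

Otherwise, the numbers $\tau$ of the successive blocks have infinite sum, because $\tau\ge1-\exp(-\sum_{j=k}^ls_j)$ and $t_k\to\infty$. By (2.12), $y$ tends to zero along the projected iterates, and their displacements are summable. The other iterates lie within $2|y|$ of the beginning of their block.

In both cases $\theta_k\to\tilde\theta$, with $g(\tilde\theta)=\alpha^*$ and $\operatorname{dist}(\tilde\theta,S)\le\delta$. A point of $S$ nearest to $\tilde\theta$ lies in $B(\bar\theta,2R_1)$, where $g$ is Lipschitz. Applying (H2) to that point gives (2.2).

Finally, if $\theta_0\in S$ and $\delta=0$, then (2.12) holds at every step with $\tau=s_k$. Thus $|\theta_k-\tilde\theta|\le8|y(\theta_k)|/\mu\le R_1e^{-\mu t_k/4}$. ∎

#### 2.3.4 Proof of Theorem 2.2 and consequences

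*Proof of Theorem 2.2.* Let $R$ be as in Lemma 2.5. Cover the compact set $Z\cap B(\theta_0,R+2)$ by finitely many of the open balls of radius $\rho$ given by Lemma 2.7. There is $\sigma\in(0,1/2]$ such that every point within $2\sigma$ of this compact set lies in one of these balls.

Choose $T$ with $\Lambda|r_0|e^{-c_0T}\le\sigma$. By Lemma 2.5, if $\varepsilon_0$ is small, the sequence enters one of the balls at an index with $t_k\le T+1$. If $\varepsilon_0$ is also below the finitely many tolerances $\varepsilon$, Lemma 2.7 applies from that index on. The earlier iterates lie in $B(\theta_0,R+1)$, so (2.3) extends to them after increasing $C$. ∎

**Corollary 2.8.** *Let $g=\Psi\circ\varphi$, $S=\varphi^{-1}(\mathcal U)$, $\theta^*\in S$ and $\alpha^*=g(\theta^*)$, and assume (H1), (H3) and (H4). Suppose that $\Psi$, $\Psi^\dagger$ and $\varphi$ are Lipschitz with constants $\gamma$, $\gamma^\dagger$ and $\ell$, that $\Psi^\dagger\circ\Psi$ is the identity on $\mathcal U$, and that $|\theta-\theta'|\le\ell'|\varphi(\theta)-\varphi(\theta')|$ on $S$. If*
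$$\gamma\gamma^\dagger\ell\ell'<2+\sqrt5,\qquad\text{or}\quad p=1,\qquad\text{or}\quad p=m,$$
*then, for every $\theta_0\in S$ and small enough $s$, iteration (1.3) with a nearest-point projection converges linearly to $\theta^*$.*

*Proof.* On $S$ we have $\varphi=\Psi^\dagger\circ g$. Hence (H2) holds with $\Lambda=\ell'\gamma^\dagger$, and $Z=\{\theta^*\}$. Also $\kappa\le\max(1,\gamma\gamma^\dagger\ell\ell')$. If $p=1$, then $\chi=1$ and $\cos\omega\ge1/\kappa$, so $q<1$. If $p=m$, then $\omega=0$, so $q=0$. ∎

**Remark 2.9.** Take $S=\mathbb R^m$ under (1.2). Integrating $\dot\vartheta=\nabla g(\vartheta)^\dagger(a-g(\theta))$ on $[0,1]$ from $\vartheta(0)=\theta$ shows that $\Omega=\mathbb R^p$ and that (H2) holds with $\Lambda=\overline C$. Here $\omega=0$. Thus criterion (ii) contains the linear convergence asserted in [3, Proposition 2.3], although our constants are not explicit.

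**Remark 2.10.** Hypothesis (H3) cannot simply be dropped. Let $g$ be the identity of $\mathbb R^2$, let $S$ be the unit circle, and let $\alpha^*\in S$. Then $\kappa=1$, but $-\alpha^*$ is a fixed point of (1.3) for every $s<1/2$.

## 3 Sharpness of the two criteria

Both criteria fail at equality, even when the population is obtained by fixing one of three parameters. The examples are built on the logarithmic spiral map, which is classical in the study of rotation under bounded strain initiated by John [9].

**Theorem 3.1.** *Let $m=3$, $p=2$, $S=\mathbb R^2\times\{0\}$ and $\alpha^*=0$. There exist two $C^\infty$ maps $g$, one with $\kappa=2+\sqrt5$ and one with $q=1$, with the following properties. They satisfy (1.2) with $\beta=1$ and (H1)–(H4), and they are bi-Lipschitz bijections from $S$ onto $\mathbb R^2$. For every $\theta_0\in S$ with $|\theta_0|\ge2$ and all positive steps $s_k$, iteration (2.1) with $\eta=\delta=0$ satisfies*
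$$|\alpha^*-g(\theta_{k+1})|^2=(1+c^2s_k^2)\,|\alpha^*-g(\theta_k)|^2>0,\tag{3.1}$$
*where $c=(3-\sqrt5)/2$ for the first map and $c=\sqrt2-1$ for the second.*

*Proof.* Write $\theta=(w,\zeta)\in\mathbb C\times\mathbb R$ and $\rho=|w|$. Choose a smooth $b:[0,\infty)\to[0,1]$ with $b=0$ on $[0,1]$ and $b=1$ on $[2,\infty)$. Let $\psi(\rho)=\int_0^\rho b(\tau)\,d\tau/\tau$. For $a>0$, $\xi=\xi_1+i\xi_2$ with $\xi_1,\xi_2>0$, and small $\varepsilon>0$, define
$$g(w,\zeta)=e^{ia\psi(\rho)}\Big(w+\varepsilon\sin(\zeta/\varepsilon)\,b(\rho)\,\xi\,\frac w\rho\Big).$$
This map equals $w$ for $\rho\le1$. It is smooth, and its first and second derivatives are bounded.

We use the orthonormal frame $(w/\rho,\ iw/\rho,\ e_3)$ in $\mathbb R^3$ and the frame $e^{ia\psi}(w/\rho,\ iw/\rho)$ in $\mathbb R^2$. In these frames,
$$\nabla g=\begin{pmatrix}1&0&b\xi_1\cos(\zeta/\varepsilon)\\ab&1&b\xi_2\cos(\zeta/\varepsilon)\end{pmatrix}+O(\varepsilon),\tag{3.2}$$
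where the remainder is uniform on $\mathbb R^3$ and vanishes on $S$. The first two columns of the displayed matrix form a shear $A$ with
$$\det A=1,\qquad\|A^{-1}\|\le\Lambda:=\frac{a+\sqrt{a^2+4}}2.$$
Hence (1.2) holds for small $\varepsilon$.

On $S$, we have $g(w,0)=we^{ia\psi(|w|)}$. Its inverse $\alpha\mapsto\alpha e^{-ia\psi(|\alpha|)}$ is $\Lambda$-Lipschitz, so (H1)–(H4) hold. The entries of (3.2) on $S$ are nonnegative and nondecreasing in $b$. Therefore $\|\nabla g\|$ attains its maximum over $S$ where $b=1$.

At a point of $S$ with $\rho\ge2$, the residual has coordinates $(-\rho,0)$, and $M=\nabla g$ satisfies
$$MM^T=\begin{pmatrix}1+\xi_1^2&a+\xi_1\xi_2\\a+\xi_1\xi_2&1+a^2+\xi_2^2\end{pmatrix}.$$
The projection on $S$ deletes the third coordinate. Computing the first two coordinates of $M^\dagger(-\rho,0)^T$ gives
$$w_{k+1}=(1+s_k\nu)w_k,\qquad\nu=\frac{(a\xi_1\xi_2-1-\xi_2^2)+i(a+\xi_1\xi_2)}{\det MM^T}.\tag{3.3}$$
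If $\nu=ic$, the region $\rho\ge2$ is invariant, and (3.1) follows from $|g(w,0)|=|w|$.

*First example.* Take $a=1$, $\xi_1=\Phi^{3/2}$ and $\xi_2=\Phi^{-1/2}$. For $\rho\ge2$,
$$MM^T=\Phi^2\begin{pmatrix}2&1\\1&1\end{pmatrix},$$
whose eigenvalues are $\Phi^4$ and $1$. Since $\xi_1\xi_2=\Phi=1+\xi_2^2$, we get $\nu=i\Phi^{-2}=i(3-\sqrt5)/2$. Finally $\Lambda=\Phi$ and $\sup_S\|\nabla g\|=\Phi^2$, so $\kappa=\Phi^3=2+\sqrt5$.

*Second example.* Take $a=\sqrt2$, $\xi_1^2=\sqrt2+1$ and $\xi_2^2=\sqrt2-1$. For $\rho\ge2$,
$$MM^T=\begin{pmatrix}2+\sqrt2&1+\sqrt2\\1+\sqrt2&2+\sqrt2\end{pmatrix},$$
whose eigenvalues are $(1+\sqrt2)^2$ and $1$. This gives $\nu=i(\sqrt2-1)$.

To compute $q$, consider any point of $S$. Set $e=bA^{-1}(\xi_1,\xi_2)^T$ and $D=\sqrt{\det MM^T}$. Then $MM^T=A(I+ee^T)A^T$, so $D^2=1+|e|^2$. For $v\in\mathbb R^2$, the only tangent lift of $Av$ is $(v,0)$, and $|M^\dagger Av|^2=v\cdot(I+ee^T)^{-1}v$. Hence $\cos\omega=1/D$. Since $\chi=\|M\|^2/D$,
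$$\chi\tan^2\frac\omega2=\|M\|^2\,\frac{D-1}{D(D+1)}.$$
The first factor is at most $(1+\sqrt2)^2$. The maximum of the second over $D\ge1$ is $(1+\sqrt2)^{-2}$, reached at $D=1+\sqrt2$. Both maxima are attained for $\rho\ge2$, so $q=1$. ∎

**Remark 3.2.** The examples come from an identifiable differential model with an exact autoencoder. Consider $\ddot x=\zeta$ with $x(0)+i\dot x(0)=w$, observed at three or more distinct times. Then $\varphi$ is linear and injective, with a linear left inverse $\varphi^+$. Take $\mathcal U=\varphi(S)$, $\Psi=g\circ\varphi^+$ and $\Psi^\dagger=\varphi\circ(g|_S)^{-1}$. The hypotheses of [3, Proposition 2.3] and both injectivity hypotheses of [3, Corollary 2.4] are then satisfied.

**Remark 3.3.** Compactness of the population does not help. If $S$ is replaced by the disc $\{|w|\le3,\ \zeta=0\}$, the constants are unchanged, and (3.3) gives $|w_{k+1}|=\min(3,|1+s_k\nu|\,|w_k|)\ge|w_k|$ when $|w_k|\ge2$. The first example also extends to all $m>p\ge2$ with the same $\kappa$. One appends $p-2$ free coordinates on which $g$ is the identity, and $m-p-1$ coordinates that vanish on $S$ and are ignored by $g$.

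## 4 Convergence beyond the threshold with a moving target

In the examples above, the projection deflects the latent variable at each step and these deflections accumulate. They can be corrected by following a prescribed path to $\alpha^*$, as in numerical continuation [1]. Starting from $\theta_0\in S$ and $a_0=g(\theta_0)$, define
$$\begin{cases}a_{k+1}=a_k+s(\alpha^*-a_k),\\ \theta_{k+1}\in\mathcal P_\eta\Big(\theta_k+\nabla g(\theta_k)^\dagger\big(a_{k+1}-g(\theta_k)\big)\Big).\end{cases}\tag{4.1}$$
Resetting $a_k$ to $g(\theta_k)$ before each step would give back (1.3). Both schemes use one Jacobian and one projection per iteration.

**Theorem 4.1.** *Assume (1.2). Let $S$ be any closed set satisfying (H2), with $\kappa<\infty$, and suppose that $\Omega$ is convex and contains $\alpha^*$. Let $\theta_0\in S$ and $r_0=\alpha^*-g(\theta_0)$. If*
$$\eta\le\frac1{24\kappa^2},\qquad0<s\le\frac1{10\kappa^2},\qquad\tilde C\,\overline C^{1+\beta}\big(20\kappa^2s|r_0|\big)^\beta\le\frac1{24\kappa^2},$$
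*then every sequence (4.1) converges to some $\tilde\theta\in Z$, and*
$$|\theta_k-\tilde\theta|\le20\,\kappa^2\,\overline C\,|r_0|\,(1-s)^k.$$

*Proof.* Let $\mu=\kappa^{-2}$, $\varepsilon=\mu/24$ and $A=10\overline C|r_0|/\mu$. Set $M_k=\nabla g(\theta_k)$ and $y_k=M_k^\dagger(a_{k+1}-g(\theta_k))$. By convexity, $a_k=\alpha^*-(1-s)^kr_0$ belongs to $\Omega$. We prove by induction that
$$|y_k|\le As(1-s)^k.\tag{4.2}$$
This holds for $k=0$, since $|y_0|\le\overline Cs|r_0|$.

Assume (4.2). On $B(\theta_k,2|y_k|)$ we have
$$\overline C\|\nabla g-M_k\|\le\overline C\tilde C(2As)^\beta\le\varepsilon.$$
Lemma 2.6 thus applies with $M=M_k$, $K=\kappa$, $a=a_{k+1}$ and $\tau=1$. With $e=a_{k+1}-g(\theta_{k+1})$, it gives
$$|\theta_{k+1}-\theta_k|\le2|y_k|,\qquad|M_k^\dagger e|\le(1-\mu/4)|y_k|.\tag{4.3}$$
The identity
$$M_{k+1}^\dagger e=M_{k+1}^\dagger M_{k+1}M_k^\dagger e+M_{k+1}^\dagger(M_k-M_{k+1})M_k^\dagger e$$
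shows that $|M_{k+1}^\dagger e|\le(1+\varepsilon)|M_k^\dagger e|\le(1-\mu/5)|y_k|$. Since $|a_{k+2}-a_{k+1}|\le s(1-s)^k|r_0|$, we obtain
$$|y_{k+1}|\le\Big(\big(1-\tfrac\mu5\big)A+\overline C|r_0|\Big)s(1-s)^k=\big(1-\tfrac\mu{10}\big)As(1-s)^k\le As(1-s)^{k+1}.$$
This proves (4.2).

Summing the first inequality of (4.3) shows that $\theta_k$ converges to some $\tilde\theta\in S$, with $|\theta_k-\tilde\theta|\le2A(1-s)^k$. Finally $a_{k+1}-g(\theta_k)=M_ky_k\to0$, so $g(\tilde\theta)=\alpha^*$. ∎

## 5 Conclusion and discussion

The projection changes the global behaviour of the LVGF method. Without it, small steps suffice under (1.2), whatever the conditioning. With it, under (H1)–(H4) and for $m>p\ge2$, a bound $\kappa\le\kappa_0$ guarantees global convergence for small steps if and only if $\kappa_0<2+\sqrt5$. Below this threshold, Corollary 2.8 identifies the true parameter with no assumption on the limit of the iterates. Under the hypotheses of Theorem 4.1, moving the target removes the threshold.

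As in the analysis of [3], we have treated the autoencoder as exact: the measurement belongs to the population, and each projection, although inexact, returns a point of $S$. We have not quantified the effect of a nonzero reconstruction error. The admissible step in Theorem 2.2 comes from a compactness argument and is not explicit. We have also not determined the threshold of the unmodified method on sets that are not Clarke regular.

## A Appendix

**Projection by gradient descent.** In [3], the projection is computed by gradient descent on $E(\theta)=|\Psi^\dagger\circ\Psi\circ\varphi(\theta)-\varphi(\theta)|^2$. Under a nondegeneracy condition, the limit of this descent is an inexact projection in the sense of (2.1). This is a known type of property of limit maps (see [7]), and we include a proof for completeness.

**Proposition A.1.** *Let $S$ be a $C^1$ submanifold without boundary that is closed in $\mathbb R^m$. Let $E\ge0$ be a $C^2$ function that vanishes on $S$, with $\ker\nabla^2E(\theta)=T(\theta)$ on $S$. Let $X\subset S$ be compact, and let $h>0$ satisfy $h\|\nabla^2E\|\le1$ on $X$. For every $\eta>0$, gradient descent on $E$ with step $h$, started at any $x$ close enough to $X$, converges to a point of $\mathcal P_\eta(x)$.*

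*Proof.* By compactness, it suffices to treat $x$ tending to a point $\bar\theta\in X$. Let $A=\nabla^2E(\bar\theta)$. Its range is $\mathcal N=T(\bar\theta)^\perp$, on which $I-hA$ is a strict contraction.

Let $x'$ be near $\bar\theta$, let $z'$ be a nearest point of $S$, and set $d'=|x'-z'|$. The vector $x'-z'$ is normal to $S$ at $z'$. As $x'\to\bar\theta$, it is therefore within $o(d')$ of $\mathcal N$, and $\nabla E(x')=A(x'-z')+o(d')$. One descent step thus multiplies the distance to $S$ by at most a fixed factor smaller than $1$. The step has length $O(d')$, and its component in $T(\bar\theta)$ is $o(d')$.

Let $d=\operatorname{dist}(x,S)$. Summing these estimates shows that the descent stays near $\bar\theta$ and converges to some $z\in S$, and that the component of $z-x$ in $T(\bar\theta)$ is $o(d)$. The same is true of $\bar z-x$, where $\bar z$ is a point of $S$ nearest to $x$. Since $S$ is locally a $C^1$ graph over $T(\bar\theta)$, we get $|z-\bar z|=o(d)$. Hence $|z-x|\le(1+o(1))d$. ∎
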